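\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\dr}[3]{\mathrm{D}_{#1}\left(#2\middle\|#3\right)}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Y}{\mathcal{Y}}
\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{rem}[lem]{Remark}

\title{A Short Proof of the R\'enyi Privacy of\\Hyperparameter Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperparameters can be tuned privately by running a private training algorithm a random number of times and releasing only the best run. Papernot and Steinke (ICLR 2022) bounded the R\'enyi differential privacy of this procedure when the number of runs has a truncated negative binomial distribution. We give a short proof of their theorem, with the same constants and the same range of parameters. The losing runs affect the output only through the probability of an event that is never rare, and on such events a R\'enyi guarantee acts like a pure one. The privacy loss of the winner therefore exceeds that of a single run by at most a constant, and one integration gives the theorem. We also prove a sharper form of their result for a Poisson number of runs, which accounts for the possibility that no run takes place.
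\end{abstract}

\section{Introduction}

A model trained on personal data can reveal that data, and differential privacy (DP) \citep{DMNS06} is the standard way to limit how much it reveals. A released model, however, is seldom the only one that was trained. It is the best of many, each with its own hyperparameters, and the discarded models have influenced which one was kept. Paying for all of them by composition is expensive.

\citet{LT19} found that, for pure DP, most of this cost disappears if the number of runs is random. \citet{PS22} proved a corresponding theorem for R\'enyi DP, the form of guarantee commonly used for noisy gradient descent. Their bound has four terms and involves two R\'enyi orders. It is obtained from a general divergence inequality followed by a long calculation in which the two orders are handled together.

\emph{Is there a direct reason why the best run is R\'enyi private?} We give one, and it leads to a proof that fits on a page.

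\subsection{Our Contributions}
\begin{itemize}
\item \textbf{We give a short proof of the main theorem of \citet{PS22} at full strength} (Theorem~\ref{thm:main}). We show that the winner is distributed as a single run multiplied by a weight. The weight is at most the expected number of runs, and it changes by a bounded factor between neighbouring inputs. The theorem follows at once from these two facts. The only outside tools are postprocessing, H\"older's inequality and the binomial series, and the proof applies directly to infinite output spaces.

\item \textbf{We recover the companion results from the same formula for the winner.} The known bounds for pure and approximate DP take three more lines (Corollary~\ref{cor:approx}). For a Poisson number of runs we prove a bound that holds for every mean (Theorem~\ref{thm:poisson}). It implies the published bound when the mean is at least $1$. For smaller means the published bound can fail (Remark~\ref{rem:poisson}).
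\end{itemize}

\subsection{Background and Related Work}

Fix a symmetric relation of being \emph{neighbours} on datasets. A randomized algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Prob{M(x)\in S}\le e^\varepsilon\,\Prob{M(x')\in S}+\delta$ for all neighbours $x,x'$ and all events $S$. The case $\delta=0$ is called pure DP. The algorithm is $(\lambda,\varepsilon)$-RDP \citep{Mir17} if $\dr{\lambda}{M(x)}{M(x')}\le\varepsilon$ for all neighbours, where for $\lambda>1$ the R\'enyi divergence is given by
\begin{equation}\label{eq:renyi}
e^{(\lambda-1)\dr{\lambda}{P}{P'}}=\int\left(\frac{\dd P}{\dd P'}\right)^{\lambda-1}\dd P=\int\left(\frac{\dd P}{\dd P'}\right)^{\lambda}\dd P'.
\end{equation}
Order $1$ is the KL divergence, and all of these divergences are infinite if $\dd P/\dd P'$ does not exist.

\citet{LT19} proved that the best of a geometric number of $(\varepsilon,0)$-DP runs is $(3\varepsilon,0)$-DP, by computing the probability of each output. \citet{PS22} treated R\'enyi DP and a wider family of distributions by means of probability generating functions. \citet{WGZSS23} extended that analysis to adaptively chosen hyperparameters, and \citet{XWWW24} examined its tightness and gave improved bounds for noisy gradient descent.

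The closest later work is that of \citet{KRW24}. They adapt the generic lemma of Papernot and Steinke, and its proof, to other divergences. They then obtain $(\varepsilon,\delta)$-DP guarantees by bounding a ratio of derivatives of the generating function uniformly over outputs, and they observe that this is much simpler than the R\'enyi analysis. We use their idea of a uniform bound on this ratio. Our proof shows that, for the truncated negative binomial distribution, it also suffices for the exact R\'enyi theorem, and that the generic lemma is unnecessary.

Short proofs in the style of the sparse vector technique were given by \citet{CLNSS23} for pure and approximate DP, and by \citet{GKKKMZ25}, who also treat R\'enyi DP. Both papers analyze different algorithms, which drop candidates at random from a fixed list, so they do not prove the theorem considered here.

Our individual tools are standard. The density of a maximum is a basic fact about order statistics \citep{DN03}, and it is used to describe best-of-$n$ sampling as a reweighting \citep{GGV24}. Breaking ties with uniform random tags is folklore. Our use of H\"older's inequality is the probability preservation property of R\'enyi divergence \citep[see][]{Mir17}. Section~\ref{ssec:compare} compares our argument with the original in detail.

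\section{Motivation}\label{sec:motivation}

Consider a search that stops after each run with probability $\gamma$, and suppose that ties never occur. Fix an output $y$ and let $q$ be the probability that a run is worse than $y$. For $y$ to win, it must be preceded by some number $i$ of worse runs and followed by some number $j$ of worse runs. So the search multiplies the likelihood of $y$ by
\[
\sum_{i,j\ge0}\gamma(1-\gamma)^{i+j}q^{i+j}=\frac{\gamma}{p^2},\qquad\text{where } p=\gamma+(1-\gamma)(1-q).
\]
The losing runs enter only through $p$, which is the probability that the next step \emph{either stops the search or beats $y$}. Under $(\varepsilon,0)$-DP, the likelihood of $y$ and each of the two factors of $p$ change by a factor of at most $e^\varepsilon$. This is, in essence, the $3\varepsilon$ argument of \citet{LT19}.

R\'enyi DP seems to rule out such an argument, because it allows probabilities to change by unbounded factors. For example, the ratio of the upper tails of $\mathcal N(1,1)$ and $\mathcal N(0,1)$ tends to infinity. But this can happen only for rare events. The event defining $p$ includes stopping, so its probability is at least $\gamma$ for every $y$ and every dataset. Hence the pure DP argument survives.

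\section{Our Results}\label{sec:results}

\subsection{Problem Formulation}

A base algorithm $Q:\mathcal X^n\to\Y$ chooses hyperparameters at random, trains a model, and reports the result. The space $\Y$ is totally ordered, with larger outputs preferred. So that comparing two runs makes sense, the set $\{(y,z):y<z\}$ is taken to be measurable. The \emph{repeated algorithm} $A$ draws a number $K$ independently of the data, makes $K$ independent runs of $Q(x)$, and releases the largest output. If $K=0$, it releases something that does not depend on $x$.

For fixed neighbours $x,x'$, we write $Q,Q',A,A'$ for the distributions of $Q(x),Q(x'),A(x),A(x')$. We abbreviate $Q(\{z:z<y\})$ to $Q(<y)$, and similarly for $Q(\ge y)$.

\subsection{Strawman approach: ignore the losing runs}

The winner is one of the runs, and sometimes it is the only run. If $K\ge1$, this gives $\Prob{K=1}\cdot Q\le A\le\E{K}\cdot Q$ as measures, and likewise for $A'$. Substituting into \eqref{eq:renyi},
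\[
\dr{\lambda}{A}{A'}\le\dr{\lambda}{Q}{Q'}+\log\frac{\E{K}}{\Prob{K=1}}+\frac{\log\E{K}}{\lambda-1}.
\]
The first and last terms are already the ones we want. The middle term is too large: in the search of Section~\ref{sec:motivation} it equals $2\log(1/\gamma)$, however private $Q$ may be. The only remaining task is to use the privacy of the losing runs to reduce this term.

\subsection{Main Results}

\begin{defn}[Truncated Negative Binomial Distribution]\label{defn:tnb}
For $\eta\in(-1,\infty)$ and $\gamma\in(0,1)$, we write $K\sim\mathcal D_{\eta,\gamma}$ if
\[
\Prob{K=k}=Z\cdot\frac{(1-\gamma)^k}{k}\binom{k-1+\eta}{k-1}\qquad(k=1,2,\dots).
\]
Here $\binom{j+\eta}{j}=\prod_{\ell=1}^{j}\frac{\ell+\eta}{\ell}$, and $Z$ equals $\eta/(\gamma^{-\eta}-1)$ if $\eta\ne0$ and $1/\log(1/\gamma)$ if $\eta=0$.
\end{defn}

This is Definition 1 of \citet{PS22} with its two cases written as one. It gives the logarithmic distribution at $\eta=0$ and the geometric distribution at $\eta=1$. We will not need the value of $Z$.

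\begin{thm}[Main Theorem; Theorem 2 of \citealp{PS22}]\label{thm:main}
Suppose that $Q$ is both $(\lambda,\varepsilon)$-RDP and $(\hat\lambda,\hat\varepsilon)$-RDP, where $\lambda\in(1,\infty)$, $\hat\lambda\in[1,\infty)$ and $\varepsilon,\hat\varepsilon\ge0$. For any $\eta\in(-1,\infty)$ and $\gamma\in(0,1)$, the repeated algorithm with $K\sim\mathcal D_{\eta,\gamma}$ is $(\lambda,\varepsilon')$-RDP with
\begin{equation}\label{eq:main}
\varepsilon'=\varepsilon+(1+\eta)\left[\left(1-\frac1{\hat\lambda}\right)\hat\varepsilon+\frac{\log(1/\gamma)}{\hat\lambda}\right]+\frac{\log\E{K}}{\lambda-1}.
\end{equation}
\end{thm}

Each part of \eqref{eq:main} has a separate source in our proof. The first term pays for the winning run. The bracket is the pure DP guarantee that $(\hat\lambda,\hat\varepsilon)$-RDP provides for an event of probability at least $\gamma$. The factor $1+\eta$ is the power to which that probability is raised, which was $2$ in Section~\ref{sec:motivation}. The last term comes from the union bound $A\le\E{K}\cdot Q$.

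The same proof handles other forms of privacy guarantee.

\begin{cor}[Pure and Approximate DP; \citealp{KRW24}]\label{cor:approx}
If $Q$ is both $(\varepsilon,\delta)$-DP and $(\hat\varepsilon,\hat\delta)$-DP, with all four parameters nonnegative, then the repeated algorithm with $K\sim\mathcal D_{\eta,\gamma}$ is
\[
\left(\varepsilon+(1+\eta)\log\left(e^{\hat\varepsilon}+\tfrac{1-\gamma}{\gamma}\hat\delta\right),\ \E{K}\cdot\delta\right)\text{-DP}.
\]
\end{cor}

Taking $\hat\varepsilon=\varepsilon$ and $\delta=\hat\delta=0$ gives the $((2+\eta)\varepsilon,0)$-DP guarantee of \citet[Corollary 3]{PS22}.

\paragraph{Poisson Distribution.} The second privacy theorem of \citet{PS22} concerns a Poisson number of runs. Here $K$ may be zero, and this affects the form of the bound.

\begin{thm}[Poisson Number of Runs]\label{thm:poisson}
Suppose that $Q$ is both $(\lambda,\varepsilon)$-RDP and $(\hat\varepsilon,\hat\delta)$-DP, where $\lambda\in(1,\infty)$, $\varepsilon,\hat\varepsilon,\hat\delta\ge0$ and $e^{\hat\varepsilon}\le\frac{\lambda}{\lambda-1}$. Let $K$ be Poisson with mean $\mu>0$, and put $B=\mu e^{(\lambda-1)\mu\hat\delta}$. Then the repeated algorithm is $(\lambda,\varepsilon')$-RDP with
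\begin{equation}\label{eq:poisson}
\varepsilon'=\frac1{\lambda-1}\log\left(1+B\left(e^{(\lambda-1)\varepsilon}-1\right)\right).
\end{equation}
If $B\ge1$, and in particular if $\mu\ge1$, then
\begin{equation}\label{eq:poisson-old}
\varepsilon'\le\varepsilon+\mu\hat\delta+\frac{\log\mu}{\lambda-1}.
\end{equation}
\end{thm}

\begin{rem}\label{rem:poisson}
Theorem 6 of \citet{PS22} asserts the guarantee on the right of \eqref{eq:poisson-old} for all $\mu>0$, but the condition $B\ge1$ cannot be dropped. A base algorithm that ignores its input meets the hypotheses with $\varepsilon=\hat\varepsilon=0$. The right side of \eqref{eq:poisson-old} is then $\frac{\log B}{\lambda-1}$, which is negative if $B<1$. The discrepancy arises because the proof of their generic lemma assumes $\Prob{K=0}=0$. Their Theorem 2 is unaffected.
\end{rem}

The proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:approx} and Theorem~\ref{thm:poisson} are in Appendix~\ref{app:specific}.

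\subsection{Generic Formula for the Distribution of the Best Run}\label{ssec:generic}

We first dispose of ties. Attach to each run an independent tag, uniform on $[0,1]$, and order the pairs (output, tag) lexicographically. The tagged base algorithm is a postprocessing of $Q$, so it keeps every privacy guarantee of $Q$. Erasing the tag from the best tagged run gives the output of $A$, which is again a postprocessing. It therefore suffices to prove our results for the tagged algorithm. \emph{From now on we assume that $Q$ and $Q'$ give probability zero to every single point.}

\begin{lem}[Density of the Best Run]\label{lem:density}
For any distribution of $K$, let $w(q)=\sum_{k\ge1}k\,\Prob{K=k}\,q^{k-1}$. Then, for every measurable $S\subseteq\Y$,
\[
\Prob{K\ge1\text{ and the best run lies in }S}=\int_S w\big(Q(<y)\big)\,\dd Q(y).
\]
\end{lem}

The proof, in Appendix~\ref{app:generic}, just counts which run wins. The lemma concerns a single dataset and involves no privacy.

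\subsection{Comparison with the Original Proof}\label{ssec:compare}

The proof of \citet{PS22} has two stages. The first is their generic bound (their Lemma 7). It reduces to finite $\Y$ and writes the probability of each output as an integral of $w$ over an interval. It then applies Jensen's inequality to the jointly convex function $u^\lambda v^{1-\lambda}$, couples the two variables of integration, and maximizes over outputs and positions in the interval. The second stage estimates the resulting quantity $w(q)^\lambda w(q')^{1-\lambda}$. It introduces two auxiliary exponents, chosen so that an expression of order $\hat\lambda$ appears inside one of order $\lambda$, and reaches \eqref{eq:main} through a chain of ten relations.

We keep their function $w$, which is the derivative of the generating function of $K$. We also keep two facts that occur inside their chain: the lower bound $p\ge\gamma$, and a comparison of order $\hat\lambda$ between the values of $p$ on neighbouring inputs. Two changes remove the rest.
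\begin{itemize}
\item \emph{Ties are removed before the analysis begins.} The intervals in the first stage are there because several runs can return the same output. Our tag plays the role of their position in the interval, but it is made part of the output. The winner then has an exact density, and no generic divergence bound or finite approximation is needed.
\item \emph{The two orders are never combined.} Order $\hat\lambda$ is used once, to bound a ratio pointwise. Order $\lambda$ is used once, in the final integral. There are no exponents to solve for.
\end{itemize}

\section{Conclusion}

With a truncated negative binomial number of runs, selecting the best one multiplies the likelihood of an output by at most $\E{K}$ and adds at most a constant to its privacy loss. The R\'enyi bound of \citet{PS22}, the pure DP bound of \citet{LT19} and the approximate DP bound of \citet{KRW24} all follow from this statement.

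\paragraph{Limitations.} Theorem~\ref{thm:main} and Corollary~\ref{cor:approx} are known results, and our contribution to them is the proof. The Poisson case needs an additional argument to account for $K=0$. Throughout, the runs are independent and identically distributed, so adaptive searches are not covered.

\appendix

\section{Further Background}

The proof of Theorem~\ref{thm:main} uses three standard facts.
\begin{itemize}
\item \textbf{Postprocessing.} Applying a data-independent, possibly randomized, map to the output of an algorithm preserves $(\lambda,\varepsilon)$-RDP for every $\lambda\ge1$ \citep{vEH14}. It also preserves $(\varepsilon,\delta)$-DP \citep{DR14}.
\item \textbf{H\"older's inequality.} If $g\ge0$, $r\ge1$ and $P(S)>0$, then $\int_S g\,\dd P\le\left(\int g^r\,\dd P\right)^{1/r}P(S)^{1-1/r}$.
\item \textbf{Binomial series.} If $|t|<1$, then $\sum_{j\ge0}\binom{j+\eta}{j}t^j=(1-t)^{-1-\eta}$.
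\end{itemize}

\section{Proofs from Section~\ref{sec:results}}

We fix neighbours $x,x'$ and assume, as justified in Section~\ref{ssec:generic}, that $Q$ and $Q'$ have no point masses.

\subsection{Proof of the Generic Formula}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Condition on $K=k\ge1$. Almost surely the outputs are distinct, so exactly one of the $k$ runs wins. Given that a particular run returns $y$, it wins with probability $Q(<y)^{k-1}$. Hence the winner lies in $S$ with probability $k\int_S Q(<y)^{k-1}\,\dd Q(y)$. Multiply by $\Prob{K=k}$ and sum over $k$.
\end{proof}

\subsection{Proofs of the Privacy Bounds}\label{app:specific}

\subsubsection*{Truncated Negative Binomial Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The divergences of order $\lambda$ between $Q$ and $Q'$ are finite in both directions, so each has a density with respect to the other.

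\emph{Step 1: the density of the winner.}
By Definition~\ref{defn:tnb} and the binomial series, $w(q)$ is a constant multiple of $(1-(1-\gamma)q)^{-1-\eta}$. The constant is determined by $w(1)=\E{K}$. So Lemma~\ref{lem:density} gives
\begin{equation}\label{eq:density}
\frac{\dd A}{\dd Q}(y)=\E{K}\left(\frac{\gamma}{p(y)}\right)^{1+\eta},\qquad\text{where } p(y)=\gamma+(1-\gamma)\,Q(\ge y)\ \ge\ \gamma.
\end{equation}
The same holds for $A'$ and $Q'$, with $p'(y)=\gamma+(1-\gamma)\,Q'(\ge y)$.

\emph{Step 2: the probability $p(y)$ is stable.}
Let $P$ return a new symbol $\mathsf{stop}$ with probability $\gamma$, and otherwise a sample from $Q$. Define $P'$ from $Q'$ in the same way. Then
\[
\int\left(\frac{\dd P'}{\dd P}\right)^{\hat\lambda}\dd P=\gamma+(1-\gamma)\int\left(\frac{\dd Q'}{\dd Q}\right)^{\hat\lambda}\dd Q\le e^{(\hat\lambda-1)\hat\varepsilon}.
\]
(If $\hat\lambda=1$, all three expressions equal $1$.) The event ``$\mathsf{stop}$, or at least $y$'' has probability $p(y)$ under $P$ and $p'(y)$ under $P'$. H\"older's inequality on this event, followed by $p(y)\ge\gamma$, gives
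\begin{equation}\label{eq:stable}
p'(y)\le\left(e^{\hat\varepsilon}p(y)\right)^{1-1/\hat\lambda}\le c\cdot p(y),\qquad\text{where } c=e^{(1-1/\hat\lambda)\hat\varepsilon}\,\gamma^{-1/\hat\lambda}.
\end{equation}

\emph{Step 3: integrate.}
Since $1+\eta>0$, \eqref{eq:density} and \eqref{eq:stable} show that
\[
A\le\E{K}\cdot Q\qquad\text{and}\qquad\frac{\dd A}{\dd A'}=\left(\frac{p'}{p}\right)^{1+\eta}\frac{\dd Q}{\dd Q'}\le c^{1+\eta}\,\frac{\dd Q}{\dd Q'}.
\]
Therefore
\[
\int\left(\frac{\dd A}{\dd A'}\right)^{\lambda-1}\dd A\le\E{K}\int\left(c^{1+\eta}\,\frac{\dd Q}{\dd Q'}\right)^{\lambda-1}\dd Q\le\E{K}\left(c^{1+\eta}e^{\varepsilon}\right)^{\lambda-1}.
\]
Taking logarithms and dividing by $\lambda-1$ gives \eqref{eq:main}, in which the bracket is $\log c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Formula \eqref{eq:density} uses no privacy assumption. By $(\hat\varepsilon,\hat\delta)$-DP and $p\ge\gamma$, we have $p'\le e^{\hat\varepsilon}p+(1-\gamma)\hat\delta\le c\cdot p$, now with $c=e^{\hat\varepsilon}+\frac{1-\gamma}{\gamma}\hat\delta$. Given an event $S$, let $h=\mathbf 1_S\cdot(\gamma/p)^{1+\eta}$, a fixed function with values in $[0,1]$. Applying $(\varepsilon,\delta)$-DP to the test that accepts $y$ with probability $h(y)$ gives
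\[
A(S)=\E{K}\int h\,\dd Q\le\E{K}\left(e^\varepsilon\int h\,\dd Q'+\delta\right)\le e^\varepsilon c^{1+\eta}A'(S)+\E{K}\cdot\delta.\qedhere
\]
\end{proof}

\subsubsection*{Poisson Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
By postprocessing, we may assume that the output when $K=0$ is a new symbol outside $\Y$. It has probability $e^{-\mu}$ under both $A$ and $A'$. Let $L=\dd Q/\dd Q'$ and let $R=\lambda Q-(\lambda-1)Q'$, a finite signed measure of total mass $1$.

For the Poisson distribution, $w(q)=\mu e^{\mu(q-1)}$ for all real $q$. Hence $w(q)^\lambda w(q')^{1-\lambda}=w(\lambda q-(\lambda-1)q')$, and Lemma~\ref{lem:density} gives
\begin{equation}\label{eq:exact}
e^{(\lambda-1)\dr{\lambda}{A}{A'}}=e^{-\mu}+\int v\,L^\lambda\,\dd Q',\qquad\text{where } v(y)=w\big(R(<y)\big)=\mu e^{-\mu R(\ge y)}.
\end{equation}
By $(\hat\varepsilon,\hat\delta)$-DP and $(\lambda-1)e^{\hat\varepsilon}\le\lambda$, every event $S$ satisfies $-R(S)\le(\lambda-1)\hat\delta$. Thus $0\le v\le B$.

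Next, the count in Lemma~\ref{lem:density} also applies to $R$. Since $|R|$ has no point masses, tuples with a tie form a null set for $|R|^{\otimes k}$. Splitting $\Y^k$ by the position of the largest coordinate gives $k\int R(<y)^{k-1}\,\dd R(y)=R(\Y)^k=1$. The series for $w$ converges uniformly on bounded sets, so we may sum over $k$ to get
\begin{equation}\label{eq:mass}
\int v\,\dd R=\sum_{k\ge1}\Prob{K=k}=1-e^{-\mu}.
\end{equation}

Finally, let $\phi=L^\lambda-\lambda L+\lambda-1$, which is nonnegative by Bernoulli's inequality. We have $L^\lambda\,\dd Q'=\dd R+\phi\,\dd Q'$ and $\int\phi\,\dd Q'\le e^{(\lambda-1)\varepsilon}-1$. Substituting into \eqref{eq:exact} and using \eqref{eq:mass},
\[
e^{(\lambda-1)\dr{\lambda}{A}{A'}}=1+\int v\,\phi\,\dd Q'\le1+B\left(e^{(\lambda-1)\varepsilon}-1\right).
\]
This proves \eqref{eq:poisson}. If $B\ge1$, the right side is at most $Be^{(\lambda-1)\varepsilon}$, which proves \eqref{eq:poisson-old}.
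\end{proof}

\end{document}
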